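# Tests for Memory Words of Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Morvai and Weiss showed that no universal test decides whether 0, 01, 011, … are all minimal memory words, or whether none of ∅, 1, 11, … is a memory word. We determine how far such negative results persist for hidden Markov processes on a finite alphabet with a finite but unknown number of states. For an arbitrary set A of words, the absence of memory words from A can be tested if and only if A has a combinatorial property that we call bounded gaps. In that case all the memory words in A can be identified at once. Otherwise every test fails on a one-parameter family with a fixed number of states. For hidden Markov processes giving positive probability to all words, the same condition, applied to the words of S with their first letters deleted, decides whether minimality of S can be tested. Here we assume that S is regular or omits a letter, and that at least one such process has S as a set of minimal memory words. In particular, minimality can be tested for {0, 01, 011, …} but not for {00, 001, 0011, …}.**

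***Index Terms*—Hidden Markov processes, hypothesis testing, memory words, stationary processes**

## I. Introduction

A word is a memory word of a stationary process if, once it has been observed, earlier observations give no further information about the next output. Morvai and Weiss [13] constructed a test, eventually almost surely correct for all stationary ergodic processes, of whether every positive probability word of a given set is a memory word. They also found two questions that no test can answer, even for binary renewal processes in which every word has positive probability. One is whether all the words $0,01,011,\dots$ are minimal memory words. The other is whether none of $\emptyset,1,11,\dots$ is a memory word. On a finite alphabet, both questions can be answered for finite sets of words.

The process that defeats a given test in [13] is a limit of Markov chains of growing orders. The related negative results of Bailey [1], Morvai and Weiss [10], [11], [12], and Gallo and Leonardi [7] also use classes with infinitely many free parameters. We ask whether the negative results of [13] can be strengthened so that they hold for hidden Markov processes with finitely many states.

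For the two sets in [13] they cannot: both tests exist on the hidden Markov processes under consideration, with no bound on the number of states. For other sets they can, and we locate the dividing line. Say that $A$ has bounded gaps if, for each nonempty word $u$, an occurrence of $u$ in a word of $A$ is followed within a bounded distance by another occurrence or by the end of the word. The bound may depend on $u$. Theorem 1 says that the absence of memory words from $A$ can be tested on hidden Markov processes exactly when $A$ has bounded gaps. For example, a test exists when $A$ is the set of all factors of the Thue–Morse sequence. There is none when $A=\{0,01,011,\dots\}$, even for three hidden states.

Theorem 2 treats minimality, for processes in which all words have positive probability. It gives a complete answer for regular sets and for arbitrary sets that omit a letter. Among regular suffix-free sets, a test exists precisely for those that branch off finitely many eventually periodic pasts, as $\{0,01,011,\dots\}$ branches off $\cdots111$.

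Several ingredients are classical. Linear representations of hidden Markov processes go back to Gilbert [8]; see Boyle and Petersen [4] for a survey, including the problem of deciding from the parameters whether such a process is Markov. Consistent order estimation for finite-state sources is due to Kieffer [9]. We need only a simpler rank estimate, which we prove. The descent in Lemma 1 is related to the quasi-power proof of Jacob's pumping lemma, see [2]. A rotation paired with a projection was used by Bournez and Branicky [3] for the matrix mortality problem. The category argument is of the kind used in [6] and [7], and the resulting obstruction resembles Cover's problem of testing whether a mean is rational [5]. What we add is the characterization, together with constructions that realize these obstructions as memory words.

## II. Results

The alphabet $\mathcal X$ is finite, has $m\ge2$ letters, and contains $0$ and $1$. The empty word is $\emptyset$. A *factor* of a word is a block of consecutive letters. For a nonempty word $w$, let $w^-$ be $w$ with its first letter deleted, and put $S^-=\{w^-:w\in S\}$. A set is *suffix-free* if none of its words is a proper suffix of another, and *regular* if a finite automaton accepts it. A *past* $\omega$ is a left-infinite sequence of letters.

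For matrices $M_x$ indexed by letters, $M_w=M_{w_1}\cdots M_{w_k}$ and $M_\emptyset=I$. We fix $\chi(0)=1$, $\chi(1)=-1$ and $\chi(x)=0$ for any other letter, so that $\sum_x\chi(x)=0$.

For a stationary process $\{X_n\}$, let $p(w)$ be the probability of $w$ and let $p(x|w)=p(wx)/p(w)$. The process is *positive* if $p(w)>0$ for all $w$.

*Definition 1:* A word $w$ is a *memory word* if $p(w)>0$ and $p(\cdot|zw)=p(\cdot|w)$ for every word $z$ with $p(zw)>0$. It is *minimal* if none of its proper suffixes is a memory word. The set of memory words is denoted by $\mathcal W$.

A left extension of a memory word is again a memory word if it has positive probability. Hence a nonempty memory word $w$ is minimal if and only if $w^-\notin\mathcal W$. We consider two hypotheses:

- $NONE(A)$: no word of $A$ is a memory word.
- $MIN(S)$: every word of $S$ is a minimal memory word.

A test is a sequence of functions $T_n(X_0,\dots,X_n)$ with values YES and NO. It is a *pointwise test* on a class if it is eventually almost surely correct for each process in the class. It is a *test in probability* if its error probability tends to zero for each of them.

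We use one result from [13], its Theorem 1. For every set $S$ there is a test $TEST_n(S)$, pointwise on all stationary ergodic processes, of the hypothesis that every word of $S$ with positive probability is a memory word.

*Definition 2:* A process is *hidden Markov with $d$ states* if $p(w)=\pi M_w\mathbf 1$, where the $M_x$ are nonnegative $d\times d$ matrices, $Q=\sum_xM_x$ is an irreducible stochastic matrix, and $\pi$ is its stationary distribution. Let $\mathcal H$ be the class of these processes for all finite $d$. Let $\mathcal H^+$ consist of the positive ones, and $\mathcal H_d^+$ of the positive ones with at most $d$ states.

Here $M_x(i,j)$ is the probability of emitting $x$ and moving to $j$ from state $i$. All processes in $\mathcal H$ are stationary and ergodic.

*Definition 3:* For a nonempty word $u$, a *$u$-stretch* is a word that begins with $u$ and contains no other occurrence of $u$, overlapping or not. A set $A$ has *bounded gaps* if, for every nonempty $u$, only finitely many $u$-stretches are factors of words of $A$.

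**Theorem 1:** For an arbitrary set $A$ of words the following are equivalent.

1. $A$ has bounded gaps.
2. There are set-valued estimators $\hat A_n(X_0,\dots,X_n)$ such that $\hat A_n=A\cap\mathcal W$ eventually almost surely for every process in $\mathcal H$.
3. $NONE(A)$ has a pointwise test on $\mathcal H$.
4. For every $d$, $NONE(A)$ has a test in probability on $\mathcal H_d^+$.

More precisely, suppose that words of $A$ contain arbitrarily long $u$-stretches, and let $d=3m^{|u|-1}$. If $P(T_n=NO)\to1$ for all processes in $\mathcal H_d^+$ that violate $NONE(A)$, then
$$\limsup_{n\to\infty}P(T_n=NO)=1$$
for some process in $\mathcal H_d^+$ that has no memory word at all.

*Proof:* Clearly 2) implies 3), and 3) implies 4).

Assume 1) and take a process in $\mathcal H$. Let $r$ be the rank of the infinite matrix $(p(zy))_{z,y}$ indexed by pairs of words. By Lemma 2 in the Appendix, $p(w)=\alpha G_w\beta$ for some $r\times r$ matrices $G_x$ such that the rows $\alpha G_z$ span $\mathbb R^r$. Let $E$ be the span of the vectors $G_x\beta$, $x\in\mathcal X$. The matrix $(p(zwx))_{z,x}$, with rows indexed by words and columns by letters, then has rank
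$$\dim G_wE=\dim E-\dim(E\cap\ker G_w).\tag{1}$$
This rank is zero if $p(w)=0$, one if $w$ is a memory word, and at least two otherwise. So $\ker G_w$ determines whether $w\in\mathcal W$.

Lemma 1 now gives a number $N(r)$, depending only on $A$ and $r$, with the following property. A word of $A$ longer than $N(r)$ is a memory word if and only if its suffix of length $N(r)$ is one.

Let $\hat r_n$ be the estimator of Lemma 2. For $w\in A$, let $w'$ be its suffix of length $\min(|w|,N(\hat r_n))$. Put $w$ in $\hat A_n$ if $w'$ occurs in the sample and $TEST_n(\{w'\})=YES$. Eventually almost surely $\hat r_n=r$, and the finitely many words of length at most $N(r)$ are all classified correctly. This proves 2).

It remains to prove the last assertion, which also shows that 4) implies 1). Fix $u$ as in that assertion. Suppose that the occurrences of $u$ in a word $w$ end at positions $t_1<\dots<t_k$, and put $t_{k+1}=|w|+1$. Call the numbers $j_i=t_{i+1}-t_i-1$ the *gaps* of $w$, and for $\theta\in\mathbb R$ define
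$$\varphi_\theta(w)=\prod_{i=1}^k\cos(j_i\theta).\tag{2}$$
A word containing a $u$-stretch of length $n$ has a gap of at least $n-|u|$. Thus the set $J$ of positive gaps of words of $A$ is infinite. Put
$$D_J=\{\theta:\cos j\theta=0\text{ for some }j\in J\},\qquad \Theta=\{\theta:\cos j\theta\ne0\text{ for all }j\ge0\}.\tag{3}$$

Write row vectors in $\mathbb R^3$ as $(s,z)$ with $s\in\mathbb R$ and $z\in\mathbb C$. For a word $y$ of length $|u|$ with last letter $x$, define a real $3\times3$ matrix $U(y)$ by
$$(s,z)U(y)=\begin{cases}\big(s+\epsilon\chi(x)\operatorname{Re}z,\ \ \epsilon(s+\operatorname{Re}z)\big)&\text{if }y=u,\\[2pt] \big(s+\epsilon\chi(x)\operatorname{Re}z,\ \ \epsilon e^{i\theta}z\big)&\text{if }y\ne u.\end{cases}$$
For a sufficiently small $\epsilon\in(0,1/4]$, independent of $\theta$, Lemma 4 turns these matrices into a continuous family of processes $P_\theta\in\mathcal H_d^+$.

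Write $\xi(\omega)=(1,z(\omega))$ for the vector in that lemma. The conditional law of the next letter is
$$g(x|\omega)=\frac{1+\epsilon\chi(x)\operatorname{Re}z(\omega)}m .$$
So $w$ is a memory word if and only if $\operatorname{Re}z(\omega w)$ does not depend on $\omega$. With $a=\operatorname{Re}z(\omega)$ we have
$$z(\omega x)=\begin{cases}\dfrac{\epsilon(1+a)}{1+\epsilon\chi(x)a}&\text{if }\omega x\text{ ends with }u,\\[10pt] \dfrac{\epsilon e^{i\theta}z(\omega)}{1+\epsilon\chi(x)a}&\text{otherwise.}\end{cases}\tag{4}$$

The value $z(\omega)$ is a limit of iterates of (4) started from zero. Hence $z(\omega)=0$ if $u$ does not occur in $\omega$. Both maps preserve the disc $|z|\le1/2$, so $|z(\omega)|\le1/2$ always. The first line of (4) is therefore real and nonzero. It is also an injective function of $a$, because $\epsilon\chi(x)\ne1$.

Suppose that $\omega$ ends with $u$, so that $t=z(\omega)$ is real. If the next $j$ letters form a word $y$ and complete no occurrence of $u$, then
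$$\operatorname{Re}z(\omega y)=\frac{\epsilon^j\cos(j\theta)\,t}{1+\gamma t},\qquad \gamma=\sum_{l=1}^{j}\epsilon^l\chi(y_l)\cos((l-1)\theta).\tag{5}$$
This is zero if $\cos j\theta=0$, and is an injective function of $t$ otherwise.

Let $\theta\in D_J$. Some $w\in A$ has a gap $j$ with $\cos j\theta=0$. By (5), $\operatorname{Re}z=0$ at the end of that gap, whatever preceded $w$. If the gap reaches the end of $w$, then $w$ is a memory word. If not, the next letter completes $u$ and sets $z=\epsilon$. All later steps of (4) are determined by $w$, so again $w$ is a memory word. Thus $P_\theta$ violates $NONE(A)$.

Let $\theta\in\Theta$. Choose a letter $b$ different from the first letter of $u$, and put $\omega=\cdots bbb$ and $\omega'=\omega u$. In $\omega u$ the word $u$ occurs only at the end, so $z(\omega u)=\epsilon$. In $\omega'u$ it occurs at least twice. At the next to last occurrence $z$ is real and nonzero. By (5), $\operatorname{Re}z\ne0$ just before the last letter, and so $z(\omega'u)\ne\epsilon$.

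Now take any word $w$. By (4) and (5), $\operatorname{Re}z(\omega uw)$ and $\operatorname{Re}z(\omega'uw)$ are the images of these two distinct numbers under the same injective map. They differ, so $w$ is not a memory word. Thus $P_\theta$ has no memory words.

Lemma 3 now gives the last assertion of the theorem. ∎

**Corollary 1:** Let $A$ be the set of suffixes of a past $\omega$. Then $NONE(A)$ has a pointwise test on $\mathcal H$ if and only if every factor of $\omega$ occurs either finitely often or with bounded distances between successive occurrences.

This is Definition 3 read for a single past. Up to reversal, these are the almost periodic sequences in the generalized sense studied in [14]. The past $\cdots111$ gives the set in Theorem 4 of [13], so that theorem does not extend to $\mathcal H$.

*Remark 1:* The set of all factors of a uniformly recurrent sequence, such as a Sturmian sequence or the Thue–Morse sequence, has bounded gaps. The set $\{0,01,011,\dots\}$ does not. For it we can take $u=0$, and three states suffice to defeat every test.

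*Remark 2:* The number of states needed for a counterexample cannot be bounded independently of $A$. Let $\tau$ be the substitution $0\mapsto01$, $1\mapsto10$, and let $A_k=\{\tau^k(01^j):j\ge1\}$. The word $\tau^k(01)$ does not have period $2^k$, so it is not a factor of $\tau^k(1^j)$. Hence $A_k$ does not have bounded gaps.

On the other hand, all four binary words of length two occur in the Thue–Morse sequence. So every factor of length at most $2^k$ of a word of $A_k$ is a Thue–Morse factor. Let $N$ be the function of Lemma 1 for the set of Thue–Morse factors. If $2^k\ge N(d)$, the estimator above, built with this $N$, identifies $A_k\cap\mathcal W$ for all processes with at most $d$ states.

We turn to minimality. As in Theorem 3 of [13], the processes are assumed positive. A counterexample is now harder to construct, since the words of $S$ must remain memory words while the parameter moves.

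**Theorem 2:** Let $S$ be a set of nonempty words.

(a) If $S^-$ has bounded gaps, then $MIN(S)$ has a pointwise test on $\mathcal H^+$.

(b) Suppose that $S^-$ does not have bounded gaps, and that $S^-\subseteq R^-$ for some regular suffix-free set $R$ of nonempty words. Suppose also that either $S\subseteq R$ or some process in $\mathcal H^+$ satisfies $MIN(S)$. Then there is a $d$ for which $MIN(S)$ has no test in probability on $\mathcal H_d^+$. This remains true if all the words of $S$ are known to be memory words.

*Proof:* For (a), answer YES when both $TEST_n(S)$ and the test of $NONE(S^-)$ from Theorem 1 do so.

For (b), call a function on words *rational* if it has the form $w\mapsto\lambda B_w\nu$ for real square matrices $B_x$, a row $\lambda$ and a column $\nu$. In a *rational family*, $\lambda$ and $\nu$ are fixed and the $B_x$ are bounded continuous functions of $\theta$. Direct sums and tensor products show that sums and pointwise products of rational families are rational families.

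We first find a rational function $f\ge0$ and a constant $K$ such that
$$f>0\text{ on }S^-,\qquad f=0\text{ on }S\setminus R,\qquad f(aw)\le Kf(w)\tag{6}$$
for all letters $a$ and words $w$. If $S\subseteq R$, take $f=1$. Otherwise take a process satisfying $MIN(S)$, with the representation used in (1). Put $v_x=G_x\beta$ and
$$f(w)=\sum_{x,x'\in\mathcal X}\big\|(G_w\otimes G_w)(v_x\otimes v_{x'}-v_{x'}\otimes v_x)\big\|^2 .$$
This is a polynomial in the entries of $G_w$, so it is rational. It vanishes exactly when $\dim G_wE\le1$. Hence it is zero on $S$ and positive on $S^-$. The inequality in (6) holds with $K=\max_a\|G_a\otimes G_a\|^2$.

Choose $u$ such that words of $S^-$ contain arbitrarily long $u$-stretches. Define $\varphi_\theta$ by (2), and let $J$ be the infinite set of positive gaps of words of $S^-$. The gaps of $w$ are the last gaps of $yw$, so
$$|\varphi_\theta(yw)|\le|\varphi_\theta(w)|.\tag{7}$$

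The family $\varphi_\theta$ is rational. To see this, read $w$ with a finite automaton that recognizes the occurrences of $u$, and carry a complex number $z$, initially $1$. Leave $z$ unchanged until the first occurrence has been completed. After that, replace $z$ by $\operatorname{Re}z$ at a letter that completes an occurrence, and by $e^{i\theta}z$ at any other letter. At the end $\operatorname{Re}z=\varphi_\theta(w)$. These operations are linear on a direct sum of copies of $\mathbb R^2$, one for each state of the automaton.

Give the letters the distinct weights $\kappa(a)\in\{4,4^2,\dots,4^m\}$, and put
$$h_\theta(aw)=\kappa(a)f(w)\varphi_\theta(w),\qquad h_\theta(\emptyset)=0 .$$
One extra coordinate, used for reading the first letter, shows that this is a rational family. Apply Lemma 5 to $R$ and $h_\theta$, with $\epsilon$ so small that also $3\cdot4^m\epsilon K<1$. We obtain a continuous family $P_\theta\in\mathcal H_d^+$ in which $w$ is a memory word if and only if $b_\theta(\omega w)$ does not depend on $\omega$. Here
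$$b_\theta(\omega)=\begin{cases}\epsilon^{|c|+1}h_\theta(c)/L_\theta(c)&\text{if }\omega\text{ ends with }c\in R,\\ 0&\text{if }\omega\text{ has no suffix in }R,\end{cases}\tag{8}$$
and $1/2\le L_\theta(c)\le3/2$. We check three facts.

*Every $s\in S$ is a memory word for every $\theta$.* If $s$ has a suffix in $R$, that suffix determines $b_\theta(\omega s)$. Otherwise $f(s)=0$. Any suffix $c\in R$ of $\omega s$ is then longer than $s$, so $c^-$ ends with $s$, and $f(c^-)=0$ by (6). Thus $b_\theta(\omega s)=0$ for all $\omega$.

*If $\theta\in D_J$, some word of $S^-$ is a memory word.* Choose $w\in S^-$ with $\varphi_\theta(w)=0$. Since $w\in R^-$ and $R$ is suffix-free, no suffix of $w$ lies in $R$. So for any suffix $c\in R$ of $\omega w$, the word $c^-$ ends with $w$. By (7), $b_\theta(\omega w)=0$ for all $\omega$.

*If $\theta\in\Theta$, no word of $S^-$ is a memory word.* Let $w\in S^-$ and choose a letter $a$ with $aw\in R$. On pasts ending with $aw$, the function $b_\theta$ takes a value $b\ne0$. Let $b'$ be its value on some past ending with $a'w$, where $a'\ne a$. There are three cases.

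- The past has no suffix in $R$. Then $b'=0$.
- Its suffix in $R$ is $a'w$. The weights $\kappa(a)$ and $\kappa(a')$ differ by a factor of at least four, and the two denominators in (8) by a factor of at most three.
- Its suffix in $R$ is $a''yw$, with $a''$ a letter and $|y|\ge1$. By (6) and (7), $|b'|\le3\cdot4^m(\epsilon K)^{|y|}|b|<|b|$.

In each case $b'\ne b$, so $w$ is not a memory word.

Therefore $P_\theta$ satisfies $MIN(S)$ for $\theta\in\Theta$ and violates it for $\theta\in D_J$. By Lemma 3, no test in probability exists on this family. ∎

**Corollary 2:** Let $S$ be any set of nonempty words, and suppose that some letter of $\mathcal X$ occurs in no word of $S^-$. Then $MIN(S)$ has a test on $\mathcal H^+$, pointwise or in probability, if and only if $S^-$ has bounded gaps or no process in $\mathcal H^+$ satisfies $MIN(S)$.

*Proof:* If no process satisfies the hypothesis, always answer NO. Otherwise apply Theorem 2 with $R=a(\mathcal X\setminus\{a\})^*$, where $a$ is the missing letter. ∎

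If $S$ is not suffix-free, then $MIN(S)$ never holds. The next corollary therefore settles all regular sets of nonempty words.

**Corollary 3:** Let $S$ be a regular suffix-free set of nonempty words. Then $MIN(S)$ has a test on $\mathcal H^+$, pointwise or in probability, if and only if there are finitely many eventually periodic pasts $\cdots yyyz$ such that each word of $S^-$ is a suffix of one of them.

*Proof:* By Theorem 2 with $R=S$, a test exists if and only if $S^-$ has bounded gaps. The suffixes of finitely many eventually periodic pasts have bounded gaps.

Conversely, suppose that the regular set $S^-$ has bounded gaps. By the pumping lemma there is an $N$ such that each word of $S^-$ of length at least $N$ can be written as $vyz$, where $y\ne\emptyset$, $|yz|\le N$, and $vy^nz\in S^-$ for all $n$. The last occurrence of $vy$ in $vy^n$ begins within a bounded distance of the end. For large $n$ it therefore lies inside $y^n$. So $vy$ has period $|y|$, and $vyz$ is a suffix of $\cdots yyyz$. There are finitely many pairs $(y,z)$ and finitely many words shorter than $N$. ∎

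*Remark 3:* For $S=\{0,01,011,\dots\}$ the set $S^-$ consists of suffixes of $\cdots111$. Hence Theorem 3 of [13] does not extend to $\mathcal H^+$. For $S=\{00,001,0011,\dots\}$ the impossibility does hold on $\mathcal H^+$, with a fixed number of states and for tests in probability.

*Remark 4:* We do not know whether the assumption involving $R$ can be removed from Theorem 2(b) when some process in $\mathcal H^+$ satisfies $MIN(S)$. Theorem 1 and Theorem 2(a) need no such assumption.

## III. Appendix

Given real $r\times r$ matrices $G_x$, call a nonempty word $v$ *critical* if $\operatorname{rank}G_v<\operatorname{rank}G_{v^-}$.

**Lemma 1:** (a) Suppose that $|w|\ge N\ge1$ and that no factor of $w$ of length $N$ is critical. Then $\ker G_w=\ker G_{w'}$, where $w'$ is the suffix of $w$ of length $N$.

(b) If $A$ has bounded gaps, there is an increasing function $N(r)$ such that, for any $r\times r$ matrices, no factor of length $N(r)$ of a word of $A$ is critical.

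*Proof:* A word $v=av^-$ is critical exactly when $\ker G_a$ meets the column space of $G_{v^-}$ in a nonzero vector. Deleting letters from the end of $v^-$ can only enlarge this column space. So every nonempty prefix of a critical word is critical.

In (a) it follows that no suffix of $w$ of length at least $N$ is critical. Hence $G_w$ and $G_{w'}$ have equal ranks. Since $\ker G_{w'}\subseteq\ker G_w$, the kernels agree.

For (b), let $F(\ell)>\ell$ exceed the length of every $u$-stretch with $|u|=\ell$ that is a factor of a word of $A$. This is possible because the alphabet is finite. Put $\ell_1=1$, $\ell_{i+1}=F(\ell_i)$ and $N(r)=\ell_{r+1}$.

Suppose that a factor of length $N(r)$ is critical, and let $v_i$ be its prefix of length $\ell_i$. All the $v_i$ are critical. The word $v_{i+1}$ is too long to be a $v_i$-stretch, so $v_i$ is a factor of $v_{i+1}^-$. Therefore
$$\operatorname{rank}G_{v_{i+1}}<\operatorname{rank}G_{v_{i+1}^-}\le\operatorname{rank}G_{v_i}.$$
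Since $\operatorname{rank}G_{v_1}\le r-1$, the rank of $G_{v_{r+1}}$ would be negative. ∎

**Lemma 2:** For a process in $\mathcal H$, the rank $r$ of $H=(p(zy))_{z,y}$ is finite. There is a representation $p(w)=\alpha G_w\beta$ by $r\times r$ matrices in which the rows $\alpha G_z$ span $\mathbb R^r$. Moreover, there is an estimator $\hat r_n$ that equals $r$ eventually almost surely for every process in $\mathcal H$.

*Proof:* The factorization $p(zy)=(\pi M_z)(M_y\mathbf 1)$ gives $r\le d$. Identify the span of the functions $y\mapsto p(zy)$ with the space of row vectors of length $r$. Let $G_x$ send a function $\psi$ to $y\mapsto\psi(xy)$, let $\alpha$ be $p$, and let $\beta$ be evaluation at $\emptyset$. This is the required representation.

Let $\hat p_j(w)$ be the fraction of the positions $0,\dots,2^j-1$ at which $w$ begins. The indicators of two occurrences at distance $|w|+t$, with $t\ge0$, have covariance $\pi M_w(Q^t-\mathbf 1\pi)M_w\mathbf 1$. By irreducibility $I-Q+\mathbf 1\pi$ is invertible, and
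$$\sum_{t=0}^{T-1}(Q^t-\mathbf 1\pi)=(I-Q^T)(I-Q+\mathbf 1\pi)^{-1}$$
is bounded in $T$. Consequently $\operatorname{Var}\hat p_j(w)\le C(|w|+1)2^{-j}$, where $C$ depends only on the process.

List the words in order of increasing length. Let $H_j$ be the submatrix of $H$ indexed by the first $j$ words, and let $\hat H_j$ be its empirical version. The latter uses at most $2^j+2j$ observations. In the Frobenius norm,
$$P\big(\|\hat H_j-H_j\|>2^{-j/4}\big)\le Cj^2(2j+1)2^{-j/2}.$$
This is summable. So eventually almost surely the corresponding singular values of $\hat H_j$ and $H_j$ differ by at most $2^{-j/4}$.

For large $j$ the matrix $H_j$ has rank $r$, and its $r$-th singular value is positive and nondecreasing in $j$. Hence eventually almost surely exactly $r$ singular values of $\hat H_j$ exceed $2^{-j/4}$. Let $\hat r_n$ be this count for the largest $j\ge1$ with $2^j+2j\le n$, and let it be $1$ if there is no such $j$. ∎

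A family $P_\theta$, $\theta\in\mathbb R$, is *continuous* if the probability of each word is continuous in $\theta$.

**Lemma 3:** Let $P_\theta$ be a continuous family, let $J$ be an infinite set of positive integers, and define $D_J$ and $\Theta$ by (3). If $P_\theta(T_n=NO)\to1$ for all $\theta\in D_J$, then $\limsup_nP_\theta(T_n=NO)=1$ for some $\theta\in\Theta$.

*Proof:* The zeros of $\cos j\theta$ have spacing $\pi/j$, so $D_J$ is dense. For each $k$ the set
$$\{\theta:P_\theta(T_n=NO)>1-1/k\text{ for some }n\ge k\}$$
is open and contains $D_J$. The complement of $\Theta$ is countable. By Baire's theorem, some point of $\Theta$ lies in all these sets. ∎

Let $\mathbf e$ be the first standard column vector of $\mathbb R^k$. Write $\omega^{(n)}$ for the past $\omega$ with its last $n$ letters deleted.

**Lemma 4:** For each $k$ there is an $\eta>0$ with the following property. Let $\ell\ge1$, and let $U(y)$, $y\in\mathcal X^\ell$, be real $k\times k$ matrices whose entries are within $\eta$ of those of $\mathbf e\mathbf e^T$. Assume that
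$$\sum_xU(y'x)\mathbf e=m\mathbf e\qquad\text{for all }y'\in\mathcal X^{\ell-1}.\tag{9}$$
Write $U(\omega)$ for the matrix of the last $\ell$ letters of $\omega$. Then the rows
$$\mathbf e^TU(\omega^{(n)})\cdots U(\omega^{(1)})U(\omega),$$
normalized to have first coordinate one, converge to a row $\xi(\omega)$. Put
$$g(x|\omega)=m^{-1}\xi(\omega)U(\omega x)\mathbf e .$$
There is a positive hidden Markov process with $km^{\ell-1}$ states, depending continuously on the matrices, for which $g$ is the conditional law of the next letter given the past. A word $w$ is a memory word of this process if and only if $g(\cdot|\omega w)$ is the same for all pasts $\omega$.

*Proof:* Let $C$ be a matrix whose first column is $\mathbf 1$ and whose other columns form a basis of the vectors with sum zero. Then $C\mathbf e=\mathbf 1$ and $\mathbf e^TC^{-1}=k^{-1}\mathbf 1^T$. All entries of $C\mathbf e\mathbf e^TC^{-1}$ equal $1/k$. So for small $\eta$ the matrices
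$$M(y)=m^{-1}CU(y)C^{-1}$$
have positive entries. By (9), $\sum_xM(y'x)\mathbf 1=\mathbf 1$.

Take hidden states $(y',i)\in\mathcal X^{\ell-1}\times\{1,\dots,k\}$. From $(y',i)$, emit $x$ and move to $((y'x)^-,i')$ with probability $M(y'x)_{ii'}$. This chain is irreducible and gives positive probability to every word. Its stationary distribution is unique, and hence continuous in the matrices.

Given the last $n\ge\ell$ outputs, the conditional distribution of the coordinate $i$ is proportional to $\rho\Pi$. Here $\rho$ is a positive row, and $\Pi$ is the product of the matrices $M(y)$ over the successive windows of length $\ell$ in those outputs. We use Birkhoff's contraction theorem [15] in the following form. For products $\Pi$ from a finite set of positive matrices, the diameter of
$$\{\rho\Pi/\rho\Pi\mathbf 1:\rho\ge0,\ \rho\ne0\}$$
tends uniformly to zero as the number of factors grows.

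Along a fixed past $\omega$ these compact sets are nested, so they shrink to a point. The choice $\rho=\mathbf e^TC^{-1}$ shows that $\xi(\omega)$ exists and that this point is $\xi(\omega)C^{-1}$. It follows that, for every $\omega$, the conditional probability of $x$ given the last $n$ letters of $\omega$ converges to $g(x|\omega)$. By martingale convergence, $g$ is a version of the conditional law given the whole past.

If $w$ is a memory word, the convergence just proved gives $g(x|\omega w)=p(x|w)$ for every $\omega$. Conversely, $p(x|zw)$ is an average of $g(x|\cdot)$ over pasts ending with $zw$. So $w$ is a memory word if $g(\cdot|\omega w)$ does not depend on $\omega$. ∎

**Lemma 5:** Let $R$ be a regular suffix-free set of nonempty words, and let $h_\theta$ be a rational family. There is a $d$ such that the following holds for every sufficiently small $\epsilon>0$. There are numbers $L_\theta(c)\in[1/2,3/2]$ and a continuous family $P_\theta\in\mathcal H_d^+$ in which $w$ is a memory word if and only if $b_\theta(\omega w)$, defined by (8), does not depend on $\omega$.

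*Proof:* We suppress $\theta$ and write $h(w)=\lambda B_w\nu$. For a word $y$ put
$$L(y)=1+\sum_{\substack{c\in R,\ x\in\mathcal X\\ cx\text{ a prefix of }y}}\epsilon^{|c|+1}h(c)\chi(x),\qquad Z(y)=\prod_{v}L(v),$$
where $v$ runs over the nonempty suffixes of $y$. Since $|h(c)|$ grows at most exponentially in $|c|$, uniformly in $\theta$, we have $|L-1|\le1/2$ for small $\epsilon$.

Appending a letter $x$ to $y$ adds the factor $L(x)=1$. It changes the factor belonging to $v$ only if $v\in R$, and at most one suffix of $y$ lies in $R$. Thus
$$\frac{Z(yx)}{Z(y)}=\begin{cases}1+\chi(x)\epsilon^{|c|+1}h(c)/L(c)&\text{if }y\text{ ends with }c\in R,\\ 1&\text{if }y\text{ has no suffix in }R.\end{cases}\tag{10}$$
We show that $Z$ is computed by matrices to which Lemma 4 applies.

Take a deterministic finite automaton for $R$ with transition function $\delta$. Let $q(v)$ be the state reached on reading $v$ from the initial state. Call a state *live* if some word, possibly empty, leads from it to an accepting state. Two different suffixes of one word cannot lead to the same live state. If they did, a common continuation would give two words of $R$, one a proper suffix of the other.

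For each live state $q$, let $t_q$ be a column of indeterminates of the same length as $\nu$. For the other states put $t_q=0$. Call a monomial *admissible* if it is obtained as follows: choose a word, choose some of its nonempty suffixes $v$ with $q(v)$ live, and multiply together one coordinate of $t_{q(v)}$ for each chosen $v$. The monomial $1$ is included.

The states appearing in an admissible monomial are distinct, so there are finitely many such monomials, say $d$. At most one of these states is accepting, because $R$ is suffix-free.

Define a linear map $U_x$ on polynomials in two steps. First substitute, simultaneously for all live $q$,
$$t_q\ \longmapsto\ \epsilon B_xt_{\delta(q,x)}+\epsilon\chi(x)1_{\{q\text{ accepting}\}}\,\nu .$$
Then multiply by $1+\epsilon\lambda B_xt_{q(x)}$. A monomial obtained from suffixes of $y$ is sent to a combination of monomials obtained from suffixes of $yx$. So $U_x$ preserves the span of the admissible monomials. We regard it as a $d\times d$ matrix acting on rows of coefficients, with the constant term first.

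Induction on $|y|$ shows that $\mathbf e^TU_y$ is the polynomial
$$\prod_v\big(L(v)+\epsilon^{|v|}\lambda B_vt_{q(v)}\big),$$
with $v$ running over the nonempty suffixes of $y$. Indeed, the substitution turns the factor for $v$ into the factor for $vx$, and the multiplication supplies the factor for $x$. Taking constant terms gives $Z(y)=\mathbf e^TU_y\mathbf e$.

By construction $U_x=\mathbf e\mathbf e^T+O(\epsilon)$, uniformly in $\theta$. The image of the monomial $1$ has constant term $1$. The image of any other admissible monomial has constant term zero unless all its states are accepting. In that case the monomial is a single indeterminate, and the constant term is $\epsilon\chi(x)$ times a coordinate of $\nu$. Its sum over $x$ is zero. Hence (9) holds with $\ell=1$.

For small $\epsilon$, Lemma 4 gives a continuous family in $\mathcal H_d^+$. Its conditional law $g(x|\omega)$ is the limit of $Z(yx)/(mZ(y))$ along the suffixes $y$ of $\omega$. By (10),
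$$g(x|\omega)=\frac{1+\chi(x)b_\theta(\omega)}m .$$
The last assertion of Lemma 4 finishes the proof. ∎
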